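# THE (s, S) POLICY UNDER RISING ORDERING COSTS AND LUMP-SUM PENALTIES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Under an (s, S) policy a stock that has fallen below $s$ is replenished to $S$, and any other stock is left alone. Dvoretzky, Kiefer and Wolfowitz [**4**] asked when such a policy is optimal in a single period with unit cost $c$, ordering cost $K$ and a lump-sum shortage penalty $A$. They described the class $C(-,A,K)$ of demand distributions for which it is optimal for every $c$, and the class $C(c,-,K)$ for which it is optimal for every $A$. In the first description a curve is shifted downward by $K/A$, and in the second it is shifted sideways by $K/c$. We ask what becomes of these classes when there are many periods.

The first class turns out to be defined by the $K$-convexity later introduced by Scarf [**8**]. The second is defined by another kind of convexity, in which the permitted defect is proportional to the slope. Dynamic programming preserves this property too. By interpolating between the two we obtain results of two kinds, for finite horizons, backlogged demand and linear carrying costs.

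The first kind concerns ordering costs that vary. The many-period theory rests on the hypothesis that, in present values,

$$K_t\geqslant E(K_{t+1}\mid\text{the state in period }t).\tag{1.1}$$

Veinott [**11**] and Schäl [**9**] relaxed the convexity of the other costs, Kalymon [**6**] admitted random prices, and Sethi and Cheng [**10**] let costs and demands depend on a Markov chain. As far as we know, (1.1) is retained throughout this literature. We find the exact condition, on given unit costs and ordering costs, for (s, S) policies to be optimal under all demands and all convex shortage penalties. It is weaker than (1.1) whenever the unit cost, including future carrying charges, is at some time expected to rise. For a known rising sequence of such unit costs $c_t$, it says that $K_t/c_t$ does not increase, so that $K_t$ itself may grow arbitrarily fast. Random prices with finitely many possible paths are included. For them, our proof of necessity lets demand be correlated with the next price.

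The second kind concerns lump-sum penalties. Aneja and Noori [**1**] treated a lump-sum plus a proportional penalty when the demand density is nonincreasing; see also [**2**] and [**3**]. We show that, for constant costs with interest as the only carrying charge and shortages made good in the next period, the class $C(c,-,K)$ solves the many-period problem unchanged. For a lump-sum plus a proportional penalty, the latter at least the interest on the price, we find the largest lump sum for which (s, S) policies are optimal under all horizons and all sequences of independent demands.

## 2. Statement of the problems

The course of prices is described by a finite tree whose vertices we call *states*. One period is spent in each state visited, and state $i$ is followed by its successor $j$ with probability $q_{ij}>0$. At a terminal state, sums over $j$ are empty. If prices are known in advance, the states are simply the periods $1,\dots,n$.

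If in state $i$ the initial stock $x$ is raised to the starting stock $y\geqslant x$, the expected loss, discounted to a fixed date, is

$$c_i(y-x)+L_i(y)+\begin{cases}0&\text{if }y=x\\K_i&\text{if }y>x.\end{cases}\tag{2.1}$$

Here $c_i$ and $K_i$ are positive and $L_i$ is a *penalty function*. By this we mean a nonnegative, nonincreasing, right-continuous function which is finite either everywhere or exactly on a half-line $[f,\infty)$. In the latter case a starting stock below the *floor* $f$ is forbidden.

Demands are nonnegative and have finite means. Given the sequence of states they are independent, and the demand $D_j$ in the period preceding state $j$ has a distribution depending only on $j$. The initial stock in state $j$ is $y-D_j$.

Linear carrying costs are covered by a standard device. The stock equals the original stock plus past purchases minus past demands. Hence, up to terms independent of the policy, charges $h_ky$ are accounted for by including in $c_i$ the expected sum of the $h_k$ from state $i$ to the horizon. A charge on closing stock is handled in the same way, since $h(y-D)^+=h(y-D)+h(D-y)^+$ and the last term may be added to the penalty.

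The minimal expected loss $v_i(x)$ from state $i$ onward is given by

$$W_i(y)=L_i(y)+\sum_jq_{ij}Ev_j(y-D_j),\tag{2.2}$$

$$M_i(x)=\min_{t\geqslant0}\,[c_it+W_i(x+t)],\qquad v_i=\min(W_i,\;K_i+M_i).\tag{2.3}$$

If $W_i$ is a penalty function it is lower semicontinuous, so the minimum is attained. Moreover $M_i$ is nonincreasing and $M_i(x)\leqslant M_i(y)+c_i(y-x)$ for $x\leqslant y$, so $M_i$ is finite and continuous. As $M_i\leqslant v_i\leqslant K_i+M_i$, we have

$$v_i(x)-v_i(y)\leqslant c_i(y-x)+K_i\qquad(x\leqslant y).\tag{2.4}$$

Backward induction now shows that every $W_i$ is a penalty function and every $v_i$ is a finite one.

Denote by $(L,c,K)$ the one-period problem with loss (2.1). In the terminology of [**4**], it satisfies the (s, S) *assumption* if, for some $-\infty\leqslant s\leqslant S<\infty$, it is optimal to order up to $S$ when $x<s$ and not to order when $x\geqslant s$. The many-period problem satisfies the assumption if every $(W_i,c_i,K_i)$ does. Thus $s$ and $S$ may depend on the state, and optimality is required from every state and every initial stock.

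We shall characterize the following objects.

(a) The penalty functions for which the one-period assumption holds at all points of a concave curve $K=\psi(c)$.

(b) The costs $c_i,K_i$ for which the many-period assumption holds for all demands and all penalties from given classes of type (a).

(c) The same costs, in economic terms, when the penalties are convex.

(d) The demand distributions for which it holds for all horizons and all lump-sum penalties.

(e) The combinations of a lump-sum and a proportional penalty for which it holds for all horizons and all demands.

These problems are solved in Sections 3–7. Section 8 turns the solution of (c) into a graphical test, and Section 9 deals with lost sales and infinite horizons.

## 3. Problem (a) and preliminary considerations

For a penalty function $L$ and $c>0$ put

$$g_c(x)=cx+L(x),\qquad\Gamma_c(x)=g_c(x)-\min_{y\geqslant x}g_c(y).\tag{3.1}$$

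The right-continuous function $\Gamma_c$ is the gain from ordering, before $K$ is paid. The (s, S) assumption therefore fails if

$$\Gamma_c(w)<K<\Gamma_c(x)\quad\text{for some }w<x.\tag{3.2}$$

A *gauge* is a nonnegative, nondecreasing, continuous, concave function $\psi$ on $[0,\infty)$. For $w<x$ we call $[L(w)-L(x)]/(x-w)$ the *rate of fall* of $L$ over $[w,x]$. Let $\mathcal L(\psi)$ be the class of penalty functions such that, whenever $w<x\leqslant y$ and $L(w)<\infty$,

$$L(x)-L(y)\leqslant\mu(y-x)+\psi(\mu),\qquad\text{where }\mu=\frac{L(w)-L(x)}{x-w}.\tag{3.3}$$

For $\psi=0$ this is convexity, and for $\psi=K$ it is $K$-convexity ([**8**], [**12**]). The new feature is that the allowance depends on the slope. For other extensions of $K$-convexity see [**5**] and [**7**]. The following lemma, like the sufficiency argument of Section 4, follows the pattern of Scarf's proof.

LEMMA 1. *Let $L\in\mathcal L(\psi)$ and $c>0$. Then*

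$$w<x\ \text{ and }\ g_c(w)<g_c(x)\quad\text{imply}\quad\Gamma_c(x)\leqslant\psi(c).\tag{3.4}$$

*If $K>0$ and $K\geqslant\psi(c)$, then $\{x\mid\Gamma_c(x)>K\}=(-\infty,s)$ for some $s\geqslant-\infty$, and $(L,c,K)$ satisfies the (s, S) assumption with this $s$.*

PROOF. The hypothesis of (3.4) gives $L(w)<\infty$ and $\mu<c$, so (3.4) follows from (3.3).

If $\Gamma_c$ never exceeds $K$, take $s=-\infty$. Otherwise let $\Gamma_c(x)>K$. By (3.4), $g_c(w)\geqslant g_c(x)$ for all $w<x$. Hence the minimum of $g_c$ on $[x,\infty)$ is its absolute minimum, attained at $S$ say, and $\Gamma_c(w)\geqslant\Gamma_c(x)>K$. The set in question is thus a half-line, and from each of its points it is optimal to order up to $S$. It does not contain $S$, and by right-continuity it does not contain its end point.

THEOREM 1. *Let $\psi$ be a gauge, not identically zero. The problem $(L,c,\psi(c))$ satisfies the (s, S) assumption for every $c>0$ if and only if $L\in\mathcal L(\psi)$.*

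PROOF. *Necessity.* Note that $\psi(c)>0$ for $c>0$. Suppose that (3.3) is violated at $w,x,y$. Then $\Gamma_{c_0}(x)>\psi(c_0)$ for some $c_0>\mu$. As a function of $c$,

$$\Gamma_c(x)=\sup_{z\geqslant x}\,[L(x)-L(z)-c(z-x)]$$

is finite and convex, hence continuous. It tends to zero as $c\to\infty$, because $L$ is nonnegative and right-continuous. So there is a least $c_1>c_0$ with $\Gamma_{c_1}(x)=\psi(c_1)$.

Let $c_0\leqslant c<c_1$. Since (3.2) is excluded, $\Gamma_c\geqslant\psi(c)>0$ everywhere to the left of $x$. The minimum of $g_c$ on $[w,\infty)$ is therefore attained in $[x,\infty)$, and

$$(\mu-c)(x-w)=g_c(w)-g_c(x)=\Gamma_c(w)-\Gamma_c(x)\geqslant\psi(c)-\Gamma_c(x).$$

Letting $c$ increase to $c_1$ we get $\mu\geqslant c_1$, a contradiction.

*Sufficiency.* This is contained in Lemma 1.

The problem of [**4**] has $L=A(1-F)$ with floor $0$, where $F$ is the distribution function of demand. (Admitting negative initial stocks changes nothing, since from them one orders up to a minimum point of $g_c$.) The constant gauge shows that $F\in C(-,A,K)$ if and only if $A(1-F)$ is $K$-convex on $[0,\infty)$. Dividing all costs by $A$ and using the gauge $\psi(\mu)=(K/c)\mu$, we find that $F\in C(c,-,K)$ if and only if

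$$F(y)-F(x)\leqslant\Big(y-x+\frac Kc\Big)\frac{F(x)-F(w)}{x-w}\qquad(0\leqslant w<x\leqslant y).\tag{3.5}$$

In particular both classes are closed under mixtures and increase with $K$.

## 4. Problem (b)

Let a gauge $\psi_i$ be given for each state. Starting from the terminal states, define

$$\Psi_i(\mu)=\max\Big\{\psi_i(\mu_0)+\sum_jq_{ij}\Phi_j(\mu_j)\ \Big|\ \mu_0\geqslant0,\ \mu_j\geqslant0,\ \mu_0+\sum_jq_{ij}\mu_j=\mu\Big\},\tag{4.1}$$

$$\Phi_i(\mu)=\max\big\{\lambda K_i+(1-\lambda)\Psi_i(\nu)\ \big|\ 0\leqslant\lambda\leqslant1,\ 0\leqslant\nu\leqslant c_i,\ \lambda c_i+(1-\lambda)\nu\leqslant\mu\big\}.\tag{4.2}$$

These are again gauges. The first is a supremal convolution of gauges. The second is the least gauge lying on or above both the point $(c_i,K_i)$ and the graph of $\Psi_i$ over $[0,c_i]$.

THEOREM 2. *The (s, S) assumption holds for all demands and all penalty functions $L_i\in\mathcal L(\psi_i)$ if and only if, in every state $i$,*

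$$K_i\geqslant\Psi_i(c_i).\tag{4.3}$$

We need two lemmas. The first says that $\Psi_i$ bounds the failure of convexity of $W_i$, and the second that the bound is attained.

LEMMA 2. *Let $L_k\in\mathcal L(\psi_k)$ in state $i$ and all later states. If (4.3) holds in all states after $i$, then $W_i\in\mathcal L(\Psi_i)$. If it also holds in $i$, then $v_i\in\mathcal L(\Phi_i)$.*

PROOF. By induction $v_j\in\mathcal L(\Phi_j)$ for each successor $j$. Write (3.3) for $v_j$ at $w-D_j$, $x-D_j$, $y-D_j$ and take expectations. Since $\Phi_j$ is concave, Jensen's inequality shows that $Ev_j(y-D_j)$ belongs to $\mathcal L(\Phi_j)$. Rates of fall add, so (2.2) and (4.1) give $W_i\in\mathcal L(\Psi_i)$.

Now assume (4.3) in state $i$ and drop the subscript. Let $w<x\leqslant y$, and let $\mu$ be the rate of fall of $v$ over $[w,x]$. If $\mu\geqslant c$, then $\Phi(\mu)=K$ and the required inequality follows from (2.4).

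Suppose $\mu<c$. By Lemma 1, $v$ has slope $-c$ on $(-\infty,s)$ and equals $W$ on $[s,\infty)$. Being nonincreasing, it falls at a rate of at least $c$ over every interval in $(-\infty,s]$. Hence $x>s$, and the rate of fall $\mu'$ over $[\max(w,s),x]$ is at most $\mu$. Therefore

$$v(x)-v(y)=W(x)-W(y)\leqslant\mu'(y-x)+\Psi(\mu')\leqslant\mu(y-x)+\Phi(\mu).$$

This proves the lemma.

We say that a function $u$ has a *step* $(\mu,\delta)$ at $z$, with *approach* $b$, if $u(z)<\infty$ and, for some $\mu'$ with $0\leqslant\mu'\leqslant\mu$,

$$u(x)=u(z)+\delta+\mu'(z-x)\qquad(z-b\leqslant x<z).$$

We call demands and penalties *special* if in every state $k$ concerned:

(i) the demand of the period takes finitely many values;

(ii) $L_k\in\mathcal L(\psi_k)$, and $L_k$ has a floor $f_k$ which none of these values exceeds;

(iii) $L_k=0$ on $[f_k,\infty)$ if $\psi_k=0$.

LEMMA 3. *Let (4.3) hold in all states after $i$, and let $\mu\geqslant0$, $a\geqslant0$, $b>0$. There are special data, for $i$ and the later states, such that $f_i\geqslant a$ and $W_i$ has a step $(\mu,\Psi_i(\mu))$ at $z=f_i+b$ with approach $b$. If moreover*

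$$\mu<c_i\quad\text{and}\quad(c_i-\mu)b\geqslant\Psi_i(c_i),\tag{4.4}$$

*then $g(y)=c_iy+W_i(y)$ is least at $y=f_i$.*

PROOF. The second assertion follows from the first. Indeed, under (4.4), $g$ is strictly increasing on $[f_i,z)$ and $g(z-0)\geqslant g(f_i)+\Psi_i(c_i)$. By Lemma 2 and (3.4), $g(y)\geqslant g(x)-\Psi_i(c_i)$ for $f_i<x<z\leqslant y$. Letting $x$ increase to $z$ gives $g(y)\geqslant g(f_i)$.

We prove the first assertion by backward induction. Choose $\mu_0,\mu_j$ attaining the maximum in (4.1). Fix a successor $j$, and choose $\lambda,\nu$ attaining $\Phi_j(\mu_j)$ in (4.2). We may suppose $\nu<c_j$, for if $\nu=c_j$, the choice $\lambda=1$, $\nu=0$ does at least as well by (4.3).

Apply the lemma to state $j$, with $\nu$ in place of $\mu$, with $f_j\geqslant b$, and with an approach $B\geqslant b$ large enough for (4.4). The gain from ordering is then zero at $f_j$ and infinite to the left of it. By Lemmas 1 and 2 the policy $s=S=f_j$ is optimal in state $j$. Thus $v_j$ has two steps with approach $B$: a step $(c_j,K_j)$ at $f_j$, and a step $(\nu,\Psi_j(\nu))$ at $z_j=f_j+B$.

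Let $D_j=B$ with probability $\lambda$, and $D_j=0$ otherwise. This superposes the two steps, so that $Ev_j(y-D_j)$ has a step $(\mu_j,\Phi_j(\mu_j))$ at $z_j$ with approach $b$. Also $z_j\geqslant b+\max D_j$.

Adding a nonnegative constant to $D_j$ increases $z_j$ by that constant and preserves these properties. We may therefore make all the $z_j$ equal to one number $z\geqslant a+b$. If $i$ is terminal, we take $z=a+b$ and zero demand. Put $f_i=z-b$ and

$$L_i(y)=\begin{cases}\infty&y<f_i\\\psi_i(\mu_0)+\mu_0(z-y)&f_i\leqslant y<z\\0&y\geqslant z,\end{cases}$$

replacing $\mu_0$ by $0$ if $\psi_i=0$. This function satisfies (3.3) with gauge $\psi_i$, because the left side vanishes when $x\geqslant z$ and the rate of fall is $\mu_0$ when $x<z$. Adding the steps in (2.2) completes the induction.

PROOF OF THEOREM 2. *Necessity.* Let $i$ be a state which violates (4.3) and is followed by no other such state. By continuity $\Psi_i(\mu)>K_i$ for some $\mu<c_i$. Take the data of Lemma 3, with $b$ satisfying (4.4). In state $i$ the gain from ordering is zero at $f_i$. At $x\in(f_i,z)$ it is at least $\Psi_i(\mu)-c_i(z-x)$, which exceeds $K_i$ when $x$ is near $z$. This is (3.2).

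*Sufficiency.* Apply Lemma 2 and then Lemma 1 in each state.

The following case will be used several times.

COROLLARY. *Let $\kappa\geqslant0$, and suppose that the numbers $N_i=K_i-\kappa c_i$ are nonnegative and satisfy $N_i\geqslant\sum_jq_{ij}N_j$. Then the (s, S) assumption holds for all demands and all penalty functions satisfying (3.3) with $\psi(\mu)=\kappa\mu$.*

PROOF. Suppose $\Phi_j(\mu)\leqslant\kappa\mu+N_j$ for the successors of $i$. Then (4.1) gives $\Psi_i(\mu)\leqslant\kappa\mu+N_i$, which implies (4.3). The point $(c_i,K_i)$ lies on this same line, so $\Phi_i(\mu)\leqslant\kappa\mu+N_i$.

## 5. Problem (c)

For convex penalties, condition (4.3) has an economic meaning. A *delay* from state $i$ assigns a probability $\lambda_j$ to every later state $j$. We think of a purchase which is not made in state $i$ and which, if still outstanding in state $j$, is made there with probability $\lambda_j$. It may never be made at all. If it is still outstanding after state $k$, its expected unit cost and ordering cost are

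$$\bar c_k=\sum_jq_{kj}[\lambda_jc_j+(1-\lambda_j)\bar c_j],\qquad\bar K_k=\sum_jq_{kj}[\lambda_jK_j+(1-\lambda_j)\bar K_j].\tag{5.1}$$

Call the delay *admissible* if $\bar c_k\leqslant c_k$ for $k=i$ and for all later $k$; i.e., if at no stage does waiting raise the expected unit cost.

THEOREM 3. *The (s, S) assumption holds for all demands and all convex penalty functions if and only if $\bar K_i\leqslant K_i$ for every state $i$ and every admissible delay from $i$.*

*If this condition is violated, there are demands with finitely many values for which the assumption fails under the proportional penalties $L_k(y)=p_kE(D-y)^+$, as soon as all the $p_k$ are large enough. Here $D$ is the demand of the period spent in state $k$.*

PROOF. Take all $\psi_i=0$. We claim that

$$\Psi_i(\mu)=\max\{\bar K_i\mid\bar c_i\leqslant\mu,\ \text{and }\bar c_k\leqslant c_k\text{ for all }k\text{ after }i\}.\tag{5.2}$$

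At a terminal state both sides vanish. If (5.2) holds for a successor $j$, then by (4.2), $\Phi_j(\mu_j)$ is the maximum of $\lambda_jK_j+(1-\lambda_j)\bar K_j$ over all $\lambda_j$ and all admissible delays from $j$ for which $\lambda_jc_j+(1-\lambda_j)\bar c_j\leqslant\mu_j$. The choices on different branches are independent, so (4.1) and (5.1) give (5.2) for $i$. Putting $\mu=c_i$, we obtain the first assertion from Theorem 2.

For the second assertion, begin with the special data which gave (3.2) in the proof of Theorem 2. In each state $k$ replace the demand, with probability $\varepsilon$, by $f_k$. A starting stock $y\geqslant f_k$ still leaves a nonnegative stock, and each $v_j$ is bounded on $[0,\infty)$. By backward induction, $W_k$ changes by $O(\varepsilon)$ uniformly on $[f_k,\infty)$, and $M_k$ and $v_k$ change by $O(\varepsilon)$ uniformly. The gain from ordering is $W_i-M_i$, so (3.2) persists for some $\varepsilon>0$.

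Now $f_k$ is the largest value of the demand, and $p_kE(D-y)^+$ increases to the special penalty $L_k(y)$ as $p_k\to\infty$. By backward induction $W_k$, $M_k$ and $v_k$ increase to the corresponding functions for the special penalties. For the expectations this is monotone convergence. In (2.3) we may confine $t$ to a compact interval, on which the minima of increasing lower semicontinuous functions tend to the minimum of their limit. Hence (3.2) holds when all the $p_k$ are large.

*Remark:* If $c_i\geqslant\sum_jq_{ij}c_j$ in every state, a delay of exactly one period is always admissible. Then (1.1) is necessary, and by the Corollary with $\kappa=0$ it is sufficient. For every other system of unit costs (1.1) is too strong, since $K_i=\kappa c_i$ with $\kappa>0$ violates it and is covered by the Corollary. For example, if a constant price and a constant ordering cost are quoted in a foreign currency, and interest is the only carrying charge, then with convex penalties an (s, S) policy is optimal however the exchange rate moves.

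## 6. Problem (d)

Let the price $c$ and the ordering cost $K$ be constant, let $0<\alpha\leqslant1$ be the discount factor, and let the demands be independent with distribution functions $F_1,F_2,\dots$. A shortage in period $t$ costs a lump sum $A_t>0$ and must be made good at the start of the next period, if there is one. Thus $L_t=\alpha^{t-1}A_t(1-F_t)$, with floor $0$.

THEOREM 4. *If there is no carrying charge other than interest, the (s, S) assumption holds for every horizon $n$ and all $A_1,\dots,A_n$ if and only if every $F_t$ belongs to $C(c,-,K)$. If there is a carrying charge $h$ per unit and $\alpha<1$, it is sufficient that every $F_t$ belong to $C(c+h/(1-\alpha),-,K)$.*

PROOF. *Necessity.* Take $t$ as the last period.

*Sufficiency.* In the notation of Section 2,

$$c_t=\alpha^{t-1}[c+h(1+\alpha+\dots+\alpha^{n-t})],\qquad K_t=\alpha^{t-1}K.$$

Put $H=h/(1-\alpha)$, with $H=0$ if $h=0$, and $\kappa=K/(c+H)$. Then

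$$K_t-\kappa c_t=\kappa H\alpha^n\qquad(1\leqslant t\leqslant n),\tag{6.1}$$

a nonnegative constant. Inequality (3.5) is unaffected when $F$ is multiplied by a positive number. So $L_t$ satisfies (3.3) with $\psi(\mu)=\kappa\mu$, whatever $A_t$ may be. If $h$ is charged on closing stock, a convex term is added to $L_t$, and this preserves (3.3). The Corollary now applies.

*Remark:* Condition (3.5) admits densities with any number of modes. It holds, for instance, whenever $F$ has a density with $F'\geqslant(c/K)(1-F)$ on $(0,\infty)$. Constant gauges do not pass to many periods in this way. With $h=0$ and $n\geqslant2$, Theorem 2 admits all $k$-convex penalties, measured in current money, only when $k\leqslant(1-\alpha)K$.

## 7. Problem (e)

Keep $c$, $K$ and $h\geqslant0$ constant, let $0<\alpha<1$, and remove the floor. A period which closes with stock $x$ now costs $hx$ if $x\geqslant0$ and $A+p|x|$ if $x<0$, where $A\geqslant0$. There is no further charge or refund at the horizon.

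THEOREM 5. *Let $p\geqslant(1-\alpha)c$. The (s, S) assumption holds for all horizons and all independent, not necessarily identically distributed, demands if and only if*

$$A\Big(c+\frac h{1-\alpha}\Big)\leqslant K(p+h).\tag{7.1}$$

PROOF. Let $H$ and $\kappa$ be as in Section 6.

*Necessity.* Suppose (7.1) is false. Then $A>(1-\alpha)K$. Let $U_m(x)$ be the minimal loss over $m$ periods without demand, carrying charges being counted as they occur. For $x\geqslant0$ it equals $(1-\alpha^m)Hx$. For $x<0$ put $R(x)=K+c|x|$. We claim that

$$(1-\alpha^m)R(x)\leqslant U_m(x)\leqslant R(x).$$

Ordering up to $0$ gives the upper bound. The lower bound follows by induction. A starting stock $y\geqslant0$ costs at least $R(x)$. Since $A+p|y|\geqslant(1-\alpha)R(y)$, a starting stock $y<0$ costs at least

$$c(y-x)+(1-\alpha)R(y)+\alpha(1-\alpha^{m-1})R(y)\geqslant(1-\alpha^m)R(x).$$

Let the first demand be $d$ with probability $\lambda$ and $0$ otherwise, and let all later demands vanish. Let $G_n(y)$ be $cy$ plus the expected loss, over $n$ periods, incurred after the first starting stock $y$ has been reached. Up to a constant this is the function $g$ of (3.1) for the first period. It increases for $y\geqslant d$, and as $n\to\infty$ it converges uniformly on $[0,d]$ to

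$$G(y)=cy+(1-\lambda)Hy+\begin{cases}\lambda[A+\alpha K+(p+\alpha c)(d-y)]&0\leqslant y<d\\0&y=d.\end{cases}$$

The slope of $G$ on $[0,d)$ is positive when

$$\lambda<\lambda_0=\frac{c+H}{H+p+\alpha c},$$

and $\lambda_0\leqslant1$. The failure of (7.1) is equivalent to $\lambda_0(A+\alpha K)>K$. Choose $\lambda<\lambda_0$ with $\lambda(A+\alpha K)>K$, and then $d$ so large that $G(0)<G(d)$. Thus $G$ is least at $0$ and drops by more than $K$ at $d$. Hence (3.2) holds for large $n$.

*Sufficiency.* After the reduction of Section 2, the penalty of period $t$ is $\alpha^{t-1}E\ell(y-D)$, where $\ell(x)=A+(p+h)|x|$ for $x<0$ and $\ell(x)=0$ for $x\geqslant0$. Condition (7.1) says that $A\leqslant\kappa(p+h)$. So $\ell$ satisfies (3.3) with $\psi(\mu)=\kappa\mu$: the left side vanishes when $x\geqslant0$, and $\mu=p+h$ when $x<0$. This property passes to expectations and positive multiples, and (6.1) and the Corollary complete the proof.

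*Remark:* If $h=0$ and $p\geqslant c$, the same two-point demand, with $K/A<\lambda<c/p$, gives a counterexample in one period. In that case the condition $A/p\leqslant K/c$ is necessary even for identically distributed demands. We do not assert this when $h>0$.

## 8. Geometric formulations

Suppose that prices are known in advance, and plot the points $(c_t,K_t)$. Call a period $k>t$ a *record after* $t$ if $c_k<c_j$ whenever $t<j<k$. In particular $t+1$ is a record after $t$ when $t<n$. Let $\Theta_t$ be the least gauge lying on or above the points of the records after $t$. Its graph is a polygon which starts at the origin and has its other vertices among these points.

THEOREM 6. *With prices known in advance, the (s, S) assumption holds for all demands and all convex penalty functions if and only if no point $(c_t,K_t)$ lies below the graph of $\Theta_t$.*

PROOF. By Theorem 2 it suffices to show that $\Psi_t=\Theta_t$ as long as (4.3) holds after $t$. For $t=n$ both vanish. Suppose that $\Psi_t=\Theta_t$ and $K_t\geqslant\Theta_t(c_t)$, and note that $\Psi_{t-1}=\Phi_t$.

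The records after $t-1$ are $t$ and those records $k$ after $t$ which have $c_k<c_t$. The gauge $\Phi_t$ lies on or above their points, so $\Phi_t\geqslant\Theta_{t-1}$. Conversely $\Theta_{t-1}\geqslant\Theta_t$ at $c_t$ and at every vertex of $\Theta_t$ in $[0,c_t)$. By concavity this holds on all of $[0,c_t]$. As also $\Theta_{t-1}(c_t)\geqslant K_t$, we get $\Theta_{t-1}\geqslant\Phi_t$.

If $c_t$ is nondecreasing, the only record after $t$ is $t+1$, and the condition becomes

$$K_1/c_1\geqslant K_2/c_2\geqslant\dots\geqslant K_n/c_n.$$

In general it is not enough to compare neighboring periods. For the three points $(2,K_1)$, $(3,3)$, $(1,2)$ the exact condition is $K_1\geqslant5/2$. The first two periods alone would require only $K_1\geqslant2$, while (1.1) asks for $K_1\geqslant3$.

A similar construction serves for convex penalties when the costs depend on the date and on the current value of a Markov chain with $m$ values. The functions $\Psi_i$ and $\Phi_i$ then depend only on these two arguments, and their graphs are polygons. Operation (4.1) scales the edges of the $\Phi_j$ by $q_{ij}$ and lays them end to end in order of decreasing slope. When (4.3) holds, operation (4.2) follows $\Psi_i$ up to a vertex, goes straight to $(c_i,K_i)$, and continues horizontally. Only the second operation can introduce a new positive slope, and it introduces at most one. Hence at most $mn$ positive slopes occur, and Theorem 3 can be tested with a number of arithmetic operations polynomial in $m$ and $n$.

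## 9. Lost sales and infinite horizons

Suppose that unfilled demand is lost, so that $v_j$ in (2.2) is replaced by

$$\tilde v_j(x)=v_j(\max(x,0))+r_j\max(-x,0).$$

*Theorem 2 remains true provided $r_j\geqslant c_j$ for all $j$.* A lost unit raises later stocks just as a purchased unit does, so future carrying charges enter $r_j$ and $c_j$ alike. The proviso therefore says that a lost sale costs at least the next purchase price.

Necessity is unchanged, since special data leave no demand unfilled. For sufficiency we need only check that $\tilde v_j\in\mathcal L(\Phi_j)$. If $x\leqslant0$ in (3.3), then $\mu=r_j\geqslant c_j$ and (2.4) gives the inequality. If $x>0$ and $\mu\geqslant c_j$, then (2.4) applies again. If $x>0$ and $\mu<c_j$, the rate of fall over $[\max(w,0),x]$ is at most $\mu$, and we use $v_j\in\mathcal L(\Phi_j)$.

Finally, return to backlogging and let the tree be infinite, each state having finitely many successors. *Suppose that $L_i\in\mathcal L(\psi_i)$, that (4.3) holds in every truncation to finitely many periods, and that the minimal expected sum of the losses (2.1) is finite from every state and stock. Then an (s, S) policy is optimal.*

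Indeed, the functions $W_i,M_i,v_i$ of the truncated problems increase with the horizon, and $v_i$ stays below the minimal loss of the infinite problem. As in Section 5, the limits satisfy (2.2)–(2.4), and the limits $W_i$ are penalty functions. Implication (3.4), with $K_i$ in place of $\psi(c)$, passes to the limit because its hypothesis is a strict inequality. The second part of Lemma 1 used nothing else, so an (s, S) policy attains the minimum in the limiting equations. Since losses are nonnegative, iterating these equations shows that its expected loss is at most the limit of the $v_i$. It is therefore optimal.
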